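\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ladv}{\mathcal{L}^{adv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Robustness Forces Weight Correlation on Concentric Data: Limits of Second-Order Statistics Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Second-order statistics optimization (S$^2$O) regularizes adversarial training by pushing a Laplace estimate of the weight correlation matrix toward the identity. It does so through the normalized inverse $A$ of the second moment of the activations. We ask how close to the identity $A$ can be. Consider two balanced Gaussian or spherical classes with a common center and standard deviation at most $\sigma$ in each direction. We prove that every ReLU network with robust error at most $0.49$ at $\ell_2$ radius $\epsilon$ has $\lambda_{\min}(A)=O(\sigma^2/\epsilon^2)$ in its first hidden layer, whatever its width, depth and weights. On concentric spheres in dimension $d$, with a fixed ratio of radii and $\epsilon$ a small fixed fraction of the gap, the best possible value is $\Theta(1/d)$. Any fixed level of clean accuracy allows a constant. For one hidden layer, the same holds after centering the activations. In the other direction, on bounded, atomless and nondegenerate data, every scalar ReLU network can be rewritten so that $\|A-I\|_F^2$, summed over all hidden layers, is at most $1+O(1/d)$. The rewriting preserves the function but may use very large weights. Our lower bound shows that the constant $1$ is optimal.
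\end{abstract}

\begin{IEEEkeywords}
Adversarial training, Weight correlation, Laplace approximation, Lower bounds, Gaussian correlation inequality.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{N}{eural} networks can be misled by small changes to their inputs, and adversarial training~\cite{madry} is the usual remedy. Its gains on the training set carry over only in part to new data, which has led to regularizers derived from generalization bounds.

Jin, Yi, Huang, Schewe and Huang~\cite{s2o} prove a PAC-Bayesian robust generalization bound for Gaussian posteriors with a correlation matrix $R$. For fixed weights, their bound is smallest at $R=I$. They estimate $R$ by a Kronecker-factored Laplace approximation~\cite{ritter}, and their method S$^2$O penalizes the Frobenius norm of the factor $A$ that comes from the activations. Since $A$ depends on the network, it is not clear that a robust network can approach this ideal.

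We show that it cannot for a basic family of tasks, which includes concentric spheres. On these tasks the robust radius limits the smallest eigenvalue of $A$ in the first hidden layer, and extra neurons or layers do not relax the limit. On concentric spheres a simple network matches it up to a constant factor. We also show that, if larger networks and weights are allowed, no bounded, atomless and nondegenerate distribution forces an asymptotically larger clean S$^2$O penalty than the spheres do.

\subsection{Related work}

The bound of~\cite{s2o} builds on~\cite{neyshabur,xiao}, and Yi et al.~\cite{yi} optimize over more general posterior covariances. These works prove upper bounds on generalization error. Decorrelation of centered activations is an older regularizer~\cite{decov}. We know of no earlier lower bound on the weight correlation of a robust network.

It is classical that features with nonzero means create a large eigenvalue in their second moment~\cite{lecun}, and that decorrelating nonnegative units favors sparse codes~\cite{foldiak}. The first step of our proof quantifies these observations. The main step shows that a sparse first layer cannot be robust on our data, however wide it is.

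Gilmer et al.~\cite{gilmer} introduced concentric spheres as a model for adversarial examples and analyzed them by concentration of measure. Laws of robustness~\cite{bubeck,shmalo} show that smooth interpolation needs a large model, whereas the obstruction here persists at every size. Our attack produces a feature collision, a phenomenon studied in~\cite{collision}. Its analysis borrows from discrepancy theory, where one bounds the Gaussian measure of an intersection of slabs by \v{S}id\'ak's lemma and projects a Gaussian vector onto a convex set~\cite{rothvoss}.

Dinh et al.~\cite{dinh} change the sharpness of a network without changing its function, and Braun et al.~\cite{braun} separate function from representation. Theorem~\ref{thm:universal} is in this spirit. Rescaling neurons leaves $A$ unchanged, so it needs a different construction.

\subsection{Motivation and contributions}

Let $\lambda=\lambda_{\min}(A)$, computed in the first hidden layer on clean data. The ideal value is $\lambda=1$.

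\vspace{1.5mm}
\noindent\emph{Sketch for Section~\ref{sec:lower}. Take two balanced Gaussian or ellipsoidal classes of scale at most $\sigma$, with equal centers or ordered covariances. Every ReLU network with robust error at most $0.49$ at radius $\epsilon$ satisfies}
\[
\epsilon<\text{distance between the centers}+28\,\sigma/\sqrt{\lambda}.
\]
\emph{For one hidden layer on concentric spheres, with $\epsilon$ proportional to their radius, centering the activations does not remove the obstruction.}

\vspace{1.5mm}
\noindent\emph{Sketch for Section~\ref{sec:upper}. The inequality is tight up to a constant on concentric spheres with a fixed ratio of radii, for $\epsilon$ between $\sigma$ and a fixed fraction of the gap. When the clean and adversarial distributions are bounded, atomless and nondegenerate, any scalar network can be rewritten so that its first two hidden layers have bounded penalty and all later ones have arbitrarily small penalty.}

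\begin{rem}
Our results concern population statistics. They do not contradict the experiments of~\cite{s2o}, which penalize only the last hidden layer of deep networks. The bound of~\cite{s2o} involves every layer.
\end{rem}

\section{Preliminaries}

\subsection{Basic notation}

Write $[t]_+=\max\{t,0\}$, and $\|\cdot\|$ for the Euclidean or spectral norm. A ReLU network with $n\ge2$ layers has activations $a_0=x$ and $a_l=[W_la_{l-1}-b_l]_+$ for $1\le l<n$. Its output $f(x)\in\RR$ is an affine function of $a_{n-1}$. Widths and weights are arbitrary unless stated otherwise.

\subsection{Robust loss and data model}

Labels lie in $\{-1,1\}$. The robust error and the robust logistic loss at radius $\epsilon$ are
\begin{align*}
\Ladv_0(f)&=\Pro\Big[\min_{\|x'-X\|\le\epsilon}Yf(x')\le0\Big],\\
\Ladv_{\log}(f)&=\E\max_{\|x'-X\|\le\epsilon}\ln\big(1+e^{-Yf(x')}\big).
\end{align*}
Throughout, $Z\in\RR^d$ with $d\ge3$ is either standard Gaussian or uniform on the sphere of radius $\sqrt d$. Its first coordinate is denoted by $\xi$.

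\begin{ass}\label{ass:data}
The label $Y$ is uniform and independent of $Z$, and $X=c_Y+\Gamma_YZ$ with $\|\Gamma_{\pm1}\|\le\sigma$. Moreover, either (a) $c_1=c_{-1}$, or (b) $\Gamma_{-1}\Gamma_{-1}^\top\preceq\Gamma_1\Gamma_1^\top$.
\end{ass}

The \emph{concentric model with gap $g\in(0,1)$} is the case $c_{\pm1}=0$, $\Gamma_1=\sigma I$ and $\Gamma_{-1}=(1-g)\sigma I$. For spherical $Z$ this is the dataset of~\cite{gilmer}, with outer radius $\sigma\sqrt d$.

\subsection{Second-order statistics}

\begin{dfn}[following \cite{s2o}]\label{def:A}
For a hidden layer $a$ and an input distribution, let $M=\E[aa^\top]$, $P=M^{-1}$ and $A_{ij}=P_{ij}/\sqrt{P_{ii}P_{jj}}$. Put
\[
\lambda=\lambda_{\min}(A),\quad \tau=\|A-I\|_F^2,\quad \Delta=-\ln\det A .
\]
The centered statistics use the covariance of $a$ as $M$.
\end{dfn}

A neuron with $M_{jj}=0$ is left out of the inversion and receives a row and column of the identity in $A$. This is the limit of a vanishing ridge. The rest of $M$ is assumed invertible whenever we refer to these statistics. Note that $0<\lambda\le1$, and that positive rescaling of neurons does not change $A$.

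For a layer of width $h$ we have $\|A\|_F^2=h+\tau$. Up to an additive constant, the S$^2$O penalty is therefore $\tau_x+\tau_{x'}$, where the subscripts indicate clean and adversarial inputs. The Kronecker-factored estimate of the correlation of $W_{l+1}$ is $R_{l+1}=A_l\otimes C$, where $C$ is a correlation matrix obtained from the Hessian with respect to the pre-activations. The bound of~\cite[Theorem~III.5]{s2o} involves the smallest eigenvalues of these matrices, through a lower bound on their determinants.

\subsection{Known inequalities}

Let $\gamma$ be the standard Gaussian measure and $G\sim\gamma$.

\begin{lem}\label{lem:tools}
The following statements hold.
\begin{enumerate}
\item[(i)] (Royen~\cite{royen}) Closed convex sets $K,L$ that are symmetric about the origin satisfy $\gamma(K\cap L)\ge\gamma(K)\gamma(L)$.
\item[(ii)] (Talagrand~\cite{talagrand}) Every closed set $K$ satisfies $\E\dist(G,K)^2\le2\ln(1/\gamma(K))$.
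\item[(iii)] (Concentration~\cite{ledoux}) If $F$ is $L$-Lipschitz, then $\E e^{s(F(Z)-\E F(Z))}\le e^{s^2L^2}$ for real $s$. Hence $\Pro[F(Z)>\E F(Z)+t]\le e^{-t^2/(4L^2)}$ for $t\ge0$.
\item[(iv)] (Log-concavity~\cite{lv}) Marginals of log-concave functions are log-concave. A log-concave density on $\RR$ with variance one is at most $1$.
\end{enumerate}
\end{lem}

Part (ii) is the transportation inequality applied to $\gamma$ conditioned on $K$. In both of our models, $\xi$ has a symmetric log-concave density with variance one.

\section{Lower bounds on second-order statistics}\label{sec:lower}

We first treat the statistics used by S$^2$O, and then their centered version.

\subsection{Networks of any width and depth}

\begin{thm}[Robustness forces correlation]\label{thm:main}
Under Assumption~\ref{ass:data}, let $f$ be any ReLU network, and let $\lambda$ refer to its first hidden layer on clean data. Fix $t\ge0$. Conditionally on either label, with probability at least $1-e^{-t^2/4}$ there is a point $x'$ such that $f(x')=f(c_1)$ and
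\[
\|x'-X\|\le\|c_1-c_{-1}\|+\sigma\big(24/\sqrt\lambda+t\big).
\]
Consequently, $\Ladv_0(f)\le0.49$ implies
\begin{equation}\label{eq:law}
\epsilon<\|c_1-c_{-1}\|+28\,\sigma/\sqrt\lambda .
\end{equation}
\end{thm}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{rem}
The proof shows that only $O(1/\lambda)$ first-layer neurons need attention on a typical input. The difficulty is that correcting them may switch on others, of which there can be arbitrarily many. Gaussian correlation handles all these constraints together, at a cost that depends on their total probability and not on their number.
\end{rem}

\begin{cor}\label{cor:stats}
Suppose in addition that $c_1=c_{-1}$, $\epsilon>28\sigma$ and $\Ladv_0(f)\le0.49$. Put $\lambda_*=(28\sigma/\epsilon)^2$. On clean data, the first hidden layer satisfies
\[
\lambda<\lambda_*,\qquad \tau\ge(1-\lambda_*)^2,\qquad \Delta\ge\ln(1/\lambda_*)-1 .
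\]
For every $h_2\times h_2$ correlation matrix $C$, the matrix $R_2=A_1\otimes C$ has $\lambda_{\min}(R_2)<\lambda_*$ and $-\ln\det R_2\ge h_2\Delta$.
\end{cor}
\begin{proof}
The first inequality is~\eqref{eq:law}. The eigenvalues $\lambda_i$ of $A_1$ have mean one. Thus $\tau=\sum_i(\lambda_i-1)^2$ and $\Delta=\sum_i(\lambda_i-1-\ln\lambda_i)$ are sums of nonnegative terms, and we keep the term of the smallest eigenvalue. The last claim follows from $\lambda_{\min}(C)\le1$ and $\det C\le1$.
\end{proof}

\subsection{Centered activations}

The proof of Theorem~\ref{thm:main} uses the means of the activations, so subtracting them is a natural repair. For one hidden layer, where the first hidden layer is also the one that S$^2$O penalizes, this repair fails.

\begin{thm}[Centered statistics]\label{thm:centered}
Consider the concentric model with gap $g$, and let $\epsilon=\theta\sigma\sqrt d$ with $0<\theta\le1$. Let $f$ have one hidden layer of any width, and suppose that $\Ladv_0(f)\le0.49$. Then its centered statistic on clean data satisfies
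\[
\lambda\le\frac{C_0}{g^2\theta^8d},
\]
where $C_0$ is a universal constant.
\end{thm}
\begin{proof}
See Appendix~\ref{app:centered}.
\end{proof}

\begin{rem}
Definition~\ref{def:A} gives $\lambda\ge\lambda_{\min}(M)/\lambda_{\max}(M)$. For fixed $g$ and $\theta$, the covariance of the hidden layer therefore has condition number $\Omega(d)$ under every rescaling of the neurons. We have not optimized the dependence on $\theta$.
\end{rem}

\section{Attainability and optimization}\label{sec:upper}

\subsection{A matching network}

\begin{thm}[Tightness]\label{thm:tight}
Consider the concentric model with gap $g$, and let $\sigma\le\epsilon\le g\sigma\sqrt d/12$. Put $k=\lceil144\epsilon^2/(g\sigma)^2\rceil$. There is a network whose only hidden layer is $([x_1]_+,\dots,[x_k]_+)$ and for which
\[
\max\{\Ladv_0(f),\Ladv_{\log}(f)\}\le e^{-\epsilon^2/(4\sigma^2)} .
\]
Let $X'$ be any random input with $\|X'-X\|\le\epsilon$ whose first $k$ coordinates are exchangeable. Then the statistics on $X'$, centered or not, satisfy
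\[
\lambda\ge\frac1{9k},\qquad\tau\le1+\frac1{k-1},\qquad\Delta\le\ln(9k).
\]
\end{thm}
\begin{proof}
See Appendix~\ref{app:tight}.
\end{proof}

The condition on $X'$ covers clean data. It also covers gradient attacks and the exact attack, provided that their initialization and tie-breaking treat the coordinates symmetrically.

\begin{rem}
Fix $g$ and let $28\sigma<\epsilon\le g\sigma\sqrt d/12$. Among all networks with robust error at most $0.49$, the best first-layer statistics on clean data are
\begin{gather*}
\sup\lambda=\Theta(\sigma^2/\epsilon^2),\qquad\inf\tau=1\pm O(\sigma^2/\epsilon^2),\\
\inf\Delta=2\ln(\epsilon/\sigma)\pm O(1).
\end{gather*}
When $\epsilon$ is proportional to $\sigma\sqrt d$, the best $\lambda$ is $\Theta(1/d)$. Clean error $\eta\le1/2$ is much cheaper. For large $d$, applying Theorem~\ref{thm:tight} at radius $2\sigma\sqrt{\ln(1/\eta)}$ achieves it with $\lambda=\Omega(1/\ln(1/\eta))$, independently of $d$.
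\end{rem}

\subsection{Consequence for regularized training}

\begin{cor}\label{cor:train}
In the setting of Theorem~\ref{thm:tight}, let $\epsilon>28\sigma$ and $\lambda_*=(28\sigma/\epsilon)^2$. Consider networks with one hidden layer of width $h\ge k$, and one of the following objectives with $\alpha>0$:
\begin{enumerate}
\item[(i)] $\Ladv_{\log}+\alpha(\tau_x+\tau_{x'})$, where $\alpha(1-\lambda_*)^2>\ln2$;
\item[(ii)] $\Ladv_{\log}+\alpha(\Delta_x+\Delta_{x'})$, where $\alpha(\ln(1/\lambda_*)-1)>\ln2$.
\end{enumerate}
Every network whose objective is at most that of the zero network has robust error above $0.49$.
\end{cor}
\begin{proof}
The zero network has objective $\ln2$. By Corollary~\ref{cor:stats}, a network with robust error at most $0.49$ pays more than $\ln2$ through its clean penalty alone.
\end{proof}

Without the penalty, the infimum of the objective is at most $e^{-\epsilon^2/(4\sigma^2)}$. Near-minimizers are then robust, since $\Ladv_0\le\Ladv_{\log}/\ln2$. Once $\epsilon/\sigma$ is large enough, case (i) applies to any fixed $\alpha>\ln2$, and case (ii) to any fixed $\alpha>0$.

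\subsection{Decorrelating an arbitrary network}

It remains to ask whether other tasks force a much larger penalty, or force one in every layer. Call a distribution \emph{nondegenerate} if its covariance is invertible.

\begin{thm}[Decorrelation without changing the function]\label{thm:universal}
Let $\mu,\mu'$ be atomless nondegenerate distributions on a closed ball $\mathcal X\subset\RR^d$, $d\ge2$, with covariances $\Sigma,\Sigma'$. Let $\kappa$ be the ratio of the largest to the smallest eigenvalue of $\Sigma^{-1}\Sigma'$. Let $f$ be a ReLU network with $n$ layers and width at most $h$, and let $\eta>0$. There is a ReLU network with $n+4$ layers and width at most $d+2nh$ that equals $f$ on $\mathcal X$ and has the following properties.
\begin{enumerate}
\item[(i)] Each of its first two hidden layers satisfies
\begin{align*}
\tau_\mu&\le1+\tfrac1{d-1}+\eta,\\
\tau_{\mu'}&\le1+\min\{1,\tfrac{\kappa}{d-1}\}+\eta .
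\end{align*}
\item[(ii)] Every later hidden layer satisfies $\tau_\mu,\tau_{\mu'}\le\eta$.
\end{enumerate}
If $\mu'=\mu$, the second hidden layer can be deleted.
\end{thm}
\begin{proof}
See Appendix~\ref{app:universal}.
\end{proof}

Take $\mu$ and $\mu'$ to be the clean and adversarial distributions, and let $\mathcal X$ contain all admissible perturbed inputs. The new network has the same clean and robust losses as $f$. Any attack determined by the function on $\mathcal X$ still produces $\mu'$.

\begin{rem}
For one distribution as in Theorem~\ref{thm:universal}, the infimum of $\sum_l\tau_l$ over networks equal to $f$ on $\mathcal X$ is at most $1+1/(d-1)$. For the network of Theorem~\ref{thm:tight} on spheres, with $g=1/2$ and $\epsilon=\sigma\sqrt d/24$, it is at least $1-O(1/d)$ by Corollary~\ref{cor:stats}. Its worst-case value is therefore $1\pm O(1/d)$. The construction controls neither the weight norms nor the Hessian factor $C$, so it need not reduce the full bound of~\cite{s2o}.
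\end{rem}

\section{Conclusion}

On concentric data, a robust ReLU network cannot have uncorrelated weights in the sense of S$^2$O. With a fixed gap and in the range of radii above, the best smallest eigenvalue in the first hidden layer is of order $\sigma^2/\epsilon^2$, at any network size. On the other hand, when size and weights are unrestricted, every function computed by a scalar ReLU network has a representation with bounded penalty, under mild conditions on the data. Two questions remain open: whether Theorem~\ref{thm:main} extends to general log-concave classes with a common mean, and how much of Theorem~\ref{thm:universal} survives a constraint on the weight norms.

\appendices

\section{Proof for Theorem~\ref{thm:main}}\label{app:main}

We use three lemmas. The first two turn a bound on $\lambda$ into a bound on activation probabilities, and the third supplies the attack. Sums involving $P_{jj}$ run over neurons with $M_{jj}>0$.

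\begin{lem}\label{lem:bessel}
Let $\E\varphi^2\le1$, and in the centered case also let $\E\varphi=0$. Then
\begin{equation}\label{eq:bessel}
\sum_j(\E[\varphi a_j])^2P_{jj}\le1/\lambda .
\end{equation}
Moreover, every vector $v$ satisfies
\begin{equation}\label{eq:cs}
v_j^2\le P_{jj}\,v^\top Mv .
\end{equation}
In particular, $P_{jj}\ge1/M_{jj}$.
\end{lem}
\begin{proof}
In the centered case replace $a$ by $a-\E a$, which does not change $u=\E[\varphi a]$. Cauchy--Schwarz gives
\[
u^\top Pu=\E[\varphi\,u^\top Pa]\le(u^\top Pu)^{1/2},
\]
so $u^\top Pu\le1$. The relation $A\succeq\lambda I$ means that $P\succeq\lambda\diag(P)$, and~\eqref{eq:bessel} follows. For~\eqref{eq:cs}, apply Cauchy--Schwarz to $v_j=\ip{M^{-1/2}e_j}{M^{1/2}v}$.
\end{proof}

The next inequality is a standard property of log-concave tails.

\begin{lem}\label{lem:moment}
If $V=[s\xi-b]_+$ with $s\ge0$, then
\[
(\E V)^2\ge\tfrac12\,\Pro[V>0]\,\E V^2 .
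\]
\end{lem}
\begin{proof}
The case $s=0$ is clear. Otherwise $S(t)=\Pro[s\xi-b>t]$ is log-concave by Lemma~\ref{lem:tools}(iv). Hence $S(0)S(t+u)\le S(t)S(u)$ for $t,u\ge0$. Integrate over $t$ and $u$, using $\int_0^\infty tS(t)\,dt=\E V^2/2$.
\end{proof}

\begin{lem}[Distance to an intersection of slabs]\label{lem:slabs}
Let $K=\{z:|\ip{v_j}{z}|\le t_j\text{ for all }j\}$, for finitely many $v_j\in\RR^d$ and $t_j\ge0$. Put $q_j=\Pro[|\ip{v_j}{Z}|>t_j]$, and let $k\ge\max\{1,\sum_jq_j\}$. Then, for $t\ge0$,
\[
\Pro\big[\dist(Z,K)>6\sqrt k+t\big]\le e^{-t^2/4}.
\]
\end{lem}
\begin{proof}
Let $r_0$ be the number of indices with $q_j>1/4$, and let $H$ be the orthogonal complement of their vectors $v_j$. Divide the other indices into groups greedily, closing a group as soon as the sum of its $q_j$ exceeds $1/4$. This gives $r_1$ closed groups and at most one more. Each group has sum at most $1/2$, and $r_0+r_1\le4k$.

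Let $K_i$ be the intersection of the slabs in group $i$. It is closed, convex and symmetric, and $\Pro[Z\in K_i]\ge1/2$. We claim that $\gamma(K_i)\ge1/4$. This is clear for Gaussian $Z$. In the spherical case, write $Z=\sqrt d\,G/\|G\|$, which is independent of $\|G\|$. If $Z\in K_i$ and $\|G\|^2\le d$, then $G\in K_i$. The second event has probability at least $1/2$, because the median of a chi-squared variable is below its mean. This proves the claim.

By Lemma~\ref{lem:tools}(i), the set $K'=\bigcap_iK_i$ has $\gamma(K')\ge4^{-r_1-1}$. Let $\gamma_H$ be the standard Gaussian measure on $H$. The function
\[
u\mapsto\gamma_H\{z\in H:z+u\in K'\},\qquad u\in H^\perp,
\]
is even and log-concave, so it is largest at $u=0$. Its Gaussian average is $\gamma(K')$. Hence $\gamma_H(K'\cap H)\ge4^{-r_1-1}$.

We have $K'\cap H\subseteq K$. Splitting $G$ along $H^\perp$ and $H$, and applying Lemma~\ref{lem:tools}(ii) in $H$, gives
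\[
\E\dist(G,K)^2\le r_0+2(r_1+1)\ln4\le15k .
\]
In the spherical case we also have
\[
\E\|Z-G\|^2=\E(\|G\|-\sqrt d)^2\le\E(\|G\|^2-d)^2/d=2 .
\]
In both cases $\E\dist(Z,K)\le\sqrt{15k}+\sqrt2\le6\sqrt k$. The distance to $K$ is $1$-Lipschitz, so Lemma~\ref{lem:tools}(iii) finishes the proof.
\end{proof}

\noindent\emph{Proof for Theorem~\ref{thm:main}.}
Translate the data so that $c_1=0$, and write the first-layer neurons as $a_j(x)=[\ip{w_j}{x}-b_j]_+$. Put
\[
s_{y,j}=\|\Gamma_y^\top w_j\|,\quad s_j=\max_ys_{y,j},\quad p_j=\Pro[s_j\xi>b_j].
\]

\emph{Step 1: the sum of the $p_j$ is at most $8/\lambda$.} Fix $j$. Given $Y=y$, the neuron has the law of
\[
V_y=[s_{y,j}\xi-b_{y,j}]_+,\qquad b_{y,j}=b_j-\ip{w_j}{c_y}.
\]
We claim that some $y$ maximizing $\E V_y^2$ has $\Pro[V_y>0]\ge p_j$.

In case (a), $b_{y,j}=b_j$. The function $s\mapsto\E[s\xi-b_j]_+^2$ is even and convex, hence nondecreasing for $s\ge0$. So a label with $s_{y,j}=s_j$ works.

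In case (b), $s_{-1,j}\le s_{1,j}$ and $p_j=\Pro[V_1>0]$. If $\Pro[V_{-1}>0]\ge p_j$, any maximizing label works. Otherwise there are two possibilities. If $s_{-1,j}=0$, then $V_{-1}=0$. If $s_{-1,j}>0$, then $b_{-1,j}/s_{-1,j}>b_{1,j}/s_{1,j}$. In both, $V_{-1}\le V_1$ pointwise, so $y=1$ works.

The claim shows that $p_j=0$ when $M_{jj}=0$. For the other neurons, the claim and Lemma~\ref{lem:moment} give
\[
\frac{(\E a_j)^2}{M_{jj}}\ge\frac{(\E V_y/2)^2}{\E V_y^2}\ge\frac{p_j}8 .
\]
Lemma~\ref{lem:bessel} with $\varphi=1$ now yields $\sum_jp_j\le8/\lambda$.

\emph{Step 2: the attack.} Fix a label $y$, and define $K$ as in Lemma~\ref{lem:slabs} with $v_j=\Gamma_y^\top w_j$ and $t_j=[b_j]_+$. If $b_j\ge0$, symmetry and $s_{y,j}\le s_j$ give $q_j\le2p_j$. If $b_j<0$, then $p_j\ge1/2$, and again $q_j\le2p_j$. We may thus take $k=16/\lambda$.

Let $z$ be the point of $K$ nearest to $Z$, and put $x'=\Gamma_yz$. A neuron with $b_j\ge0$ vanishes at both $x'$ and $0$. A neuron with $b_j<0$ has $\ip{w_j}{x'}=0$. The whole first layer therefore agrees at $x'$ and $0$, and $f(x')=f(0)$. Also
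\[
\|x'-X\|\le\|c_y\|+\sigma\dist(Z,K),
\]
so Lemma~\ref{lem:slabs} proves the first assertion.

If~\eqref{eq:law} fails, take $t=4$ and use $\lambda\le1$. For a label $y$ with $yf(0)\le0$, the attack then succeeds with probability at least $1-e^{-4}$. Hence $\Ladv_0(f)\ge(1-e^{-4})/2>0.49$. \hfill$\square$

\section{Proof for Theorem~\ref{thm:centered}}\label{app:centered}

Absorb neurons with $w_j=0$ into the output bias, and rescale the others so that $\sigma\|w_j\|=1$. By the identity $[t]_+=t+[-t]_+$, each neuron can be written as
\[
a_j=\ell_j+n_j,\qquad n_j(x)=\big[\pm\ip{w_j}{x}-|b_j|\big]_+,
\]
with $\ell_j$ affine. Put $p_j=\Pro[\xi>|b_j|]$ and $m_j=\E[\xi-|b_j|]_+$.

\emph{Step 1: robustness makes $\sum_jp_j$ large.} The output is an affine function $\ell$ plus a linear combination of the $n_j$. It equals $f(0)$ on the set where $\ip{\nabla\ell}{x}=0$ and $|\ip{w_j}{x}|\le|b_j|$ for all $j$. For either class, these constraints become slabs for $Z$, and Lemma~\ref{lem:slabs} applies with $k=1+2\sum_jp_j$. As at the end of Appendix~\ref{app:main}, robust error at most $0.49$ forces $\epsilon<\sigma(6\sqrt k+4)\le10\sigma\sqrt k$. Thus
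\begin{equation}\label{eq:many}
\theta^2d<100+200\sum_jp_j .
\end{equation}
From now on we consider only indices with $p_j>0$. These neurons have positive variance.

\emph{Step 2: correlation with the label.} Both classes have mean zero, so $\E[Y\ell_j(X)]=0$. The mean of $n_j$ on the outer class is $m_j$. On the inner class it is $\E[(1-g)\xi-|b_j|]_+\le(1-g)m_j$. Hence $\E[Ya_j]\ge gm_j/2$. Put $\omega_j=m_j^2P_{jj}$. Inequality~\eqref{eq:bessel} with $\varphi=Y$ gives
\begin{equation}\label{eq:omega}
\sum_j\omega_j\le\frac4{g^2\lambda}.
\end{equation}

\emph{Step 3: large probabilities.} Let $p_0=\theta^2/1600$. Since the density of $\xi$ is at most $1$, we have $m_j\ge\int_0^{p_j}(p_j-t)\,dt=p_j^2/2$. Also $\Var a_j\le\E\ip{w_j}{X}^2\le1$, so $P_{jj}\ge1$. Therefore $\omega_j\ge p_j^4/4$, and
\[
p_j\le4\omega_j/p_0^3\qquad\text{whenever }p_j>p_0 .
\]

\emph{Step 4: small probabilities.} For $q=2^{-i}p_0$ with $i\ge0$, let $J=\{j:q/2<p_j\le q\}$ and $N=|J|$. The sets $J$ with $N<2d$ together contribute at most $4dp_0$ to $\sum_jp_j$.

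Suppose that $N\ge2d$. Let $Q$ be the orthogonal projector in $\RR^J$ onto the space of vectors $v$ for which $\sum_{i\in J}v_i\ell_i/m_i$ is constant. Its rank is at least $N-d\ge N/2$. Put $\nu=(n_j(X)/m_j)_{j\in J}$. The second moment of $n_j$ is largest on the outer class, so Lemma~\ref{lem:moment} gives $\E\nu_j^2\le2/p_j\le4/q$.

The combination $\sum_{i\in J}Q_{ji}a_i/m_i$ differs from $(Q\nu)_j$ by a constant. Applying~\eqref{eq:cs} to its coefficients gives $Q_{jj}^2\le\omega_j\E(Q\nu)_j^2$. By Cauchy--Schwarz,
\[
\frac{N^2}4\le\Big(\sum_{j\in J}Q_{jj}\Big)^2\le\E\|Q\nu\|^2\sum_{j\in J}\omega_j\le\frac{4N}q\sum_{j\in J}\omega_j .
\]
Hence $\sum_{j\in J}p_j\le Nq\le16\sum_{j\in J}\omega_j$.

\emph{Step 5: conclusion.} Since $16\le4/p_0^3$, Steps 3 and 4 and~\eqref{eq:omega} give
\[
\sum_jp_j\le4dp_0+\frac{16}{g^2\lambda p_0^3}.
\]
Substitute this into~\eqref{eq:many}, using $800p_0=\theta^2/2$ and $g^2\lambda p_0^3\le1$. We obtain $\theta^2d/2<3300/(g^2\lambda p_0^3)$, which is the assertion. \hfill$\square$

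\section{Proof for Theorem~\ref{thm:tight}}\label{app:tight}

The assumptions give $144\le k\le d$ and $\epsilon\le g\sigma\sqrt k/12$. The function $F(x)=\sum_{j\le k}[x_j]_+$ is $\sqrt k$-Lipschitz. Let $m=\E[\xi]_+$. In the Gaussian case $m=1/\sqrt{2\pi}$. In the spherical case $m$ is at least this large, because $\E\|G\|\le\sqrt d$. So $m\ge1/3$, and
\begin{equation}\label{eq:gap}
g\sigma km/2\ge2\epsilon\sqrt k .
\end{equation}

\emph{Losses.} Let $f=s\,(F-(1-g/2)\sigma km)$ with $s=\epsilon/(2\sigma^2\sqrt k)$. Write $X=\sigma_YZ$, where $\sigma_Y\le\sigma$. By~\eqref{eq:gap}, every $x'$ within distance $\epsilon$ of $X$ satisfies
\[
Yf(x')\ge s\big(\epsilon\sqrt k+Y\sigma_Y(F(Z)-km)\big).
\]
Both losses are at most $\E\max_{x'}e^{-Yf(x')}$. By Lemma~\ref{lem:tools}(iii), this is at most $e^{-s\epsilon\sqrt k+s^2\sigma^2k}=e^{-\epsilon^2/(4\sigma^2)}$.

\emph{Statistics.} By exchangeability, $M$ has an eigenvalue $M_\parallel$ on the all-ones vector and a single eigenvalue $M_\perp$ on its orthogonal complement. Centering does not change $M_\perp$. The hidden layer $a$ is $1$-Lipschitz, so
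\[
\operatorname{tr}M\le\big(\sigma\sqrt{k/2}+\epsilon\big)^2\le\tfrac23\sigma^2k .
\]
Thus $M_\parallel\le\frac23\sigma^2k$ and $M_\perp\le\sigma^2$. By~\eqref{eq:gap}, the two class means of $F(X')$ differ by at least $2\epsilon\sqrt k$. Hence
\[
M_\parallel\ge\Var F(X')/k\ge\epsilon^2\ge M_\perp .
\]

Let $\Pi$ project onto the complement of the all-ones vector. Sign symmetry gives $\E([Z_1]_+[Z_2]_+)=\E|Z_1Z_2|/4\le1/4$, while $\E[Z_1]_+^2=1/2$. So $\E\|\Pi a(Z)\|^2\ge(k-1)/4$. Keeping only the outer class, and using $\epsilon\le\sigma\sqrt{k-1}/10$, we get
\begin{align*}
(k-1)M_\perp=\E\|\Pi a(X')\|^2&\ge\tfrac12\big(\tfrac\sigma2\sqrt{k-1}-\epsilon\big)^2\\
&\ge0.08\,\sigma^2(k-1).
\end{align*}
The diagonal of $M^{-1}$ is constant and at most $1/M_\perp$. Therefore $\lambda\ge M_\perp/M_\parallel\ge1/(9k)$. The other eigenvalues of $A$ all equal $1+(1-\lambda)/(k-1)$. This gives $\tau=(1-\lambda)^2k/(k-1)$ and $\Delta\le\ln(1/\lambda)$. \hfill$\square$

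\section{Proof for Theorem~\ref{thm:universal}}\label{app:universal}

We give each neuron a large spike on a rare event, so that the spike dominates its second moment. This corrupts the computation on that event. We therefore run two copies of $f$ with spikes in disjoint regions, and use each copy only where it is correct.

Call two functions \emph{$\zeta$-orthogonal} if their cosine has absolute value below $\zeta$ in both $L^2(\mu)$ and $L^2(\mu')$. A cosine with a null function is taken to be zero. If $\varphi$ vanishes outside a set $E$, then under either measure
\begin{equation}\label{eq:rare}
|\E[\varphi\psi]|\le\|\varphi\|_{L^2}\,\|\psi\mathbf 1_E\|_{L^2}.
\end{equation}
For fixed bounded $\psi$, the cosine thus tends to zero with the measure of $E$.

\emph{Step 1: affine neurons.} Choose an invertible $T$ with $T\Sigma T^\top=I$ and $T\Sigma'T^\top$ diagonal. For large $b$, the functions $\ell_i(x)=(Tx)_i+b$, $i\le d$, are positive on $\mathcal X$. They are therefore ReLU neurons there, and $x$ is an affine function of them.

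Under either measure, their second moment has the form $D+mm^\top$ with $D$ diagonal. Put $v=D^{-1/2}m$. The Sherman--Morrison formula gives
\[
A-I=\diag(z_i^2)-zz^\top,\qquad z_i=\frac{v_i}{(1+\sum_{j\ne i}v_j^2)^{1/2}} .
\]
This matrix has trace zero and at most one negative eigenvalue, which exceeds $-1$. Its positive eigenvalues thus sum to at most $1$, and each is at most $\max_iz_i^2$. Hence $\tau\le1+\min\{1,\max_iz_i^2\}$.

As $b\to\infty$, the ratio $\max_iv_i^2/\min_iv_i^2$ tends to $1$ under $\mu$ and to $\kappa$ under $\mu'$. Fix $b$ so that these $d$ neurons satisfy (i) with $\eta/2$ in place of $\eta$.

\emph{Step 2: a common cut.} Choose a unit vector $u_0$ orthogonal to the difference of the means of $\mu$ and $\mu'$. Under both measures, $\ip{u_0}{x}$ has the same mean $c$ and positive variance. For all $u$ near $u_0$, both measures therefore give positive mass to $\{t>0\}$ and to $\{t<0\}$, where $t(x)=\ip{u}{x}-c$.

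Two independent samples from an atomless measure differ almost surely. By Fubini's theorem, for almost every $u$ their values of $t$ also differ almost surely. We can thus fix $u$ near $u_0$ such that $t$ has an atomless law under both measures.

\emph{Step 3: spikes.} Let $N=(n-1)h+1$ and $\zeta>0$. Name the two measures $\rho,\rho'$ so that the essential suprema of $t$ satisfy $0<S\le S'$.

If $S=S'$, choose $\alpha_1,\dots,\alpha_N\in(0,S)$ successively close enough to $S$, and put $r_j=s_j=[t-\alpha_j]_+$. By~\eqref{eq:rare}, these functions can be made $\zeta$-orthogonal to each other and to all $\ell_i$.

If $S<S'$, choose $\alpha_j\in(S,S')$ in the same way for $\rho'$, and put $r_j=[t-\alpha_j]_+$. These functions are null under $\rho$. Then choose $\beta_j\in(0,S)$ in the same way for $\rho$, and put
\[
s_j=[t-\beta_j+Lr_j]_+ .
\]
Under $\rho$ this equals $[t-\beta_j]_+$ almost surely. As $L\to\infty$, $s_j/L$ tends to $r_j$ uniformly on $\mathcal X$. For large $L$, the $s_j$ are therefore $\zeta$-orthogonal to each other and to all $\ell_i$.

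Denote these functions by $r_j^+,s_j^+$, and repeat the construction with $-t$ to obtain $r_j^-,s_j^-$. Every $s_j^\pm$ is non-null under both measures. For some $\beta>0$, the functions $r_j^\pm$ and $s_j^\pm$ vanish on $\{\pm t\le\beta\}$, so functions with opposite signs are orthogonal. Let hidden layer $1$ be $(\ell,r^+,r^-)$ and hidden layer $2$ be $(\ell,s^+,s^-)$. The second is computable from the first, and the two coincide if $\mu=\mu'$.

\emph{Step 4: two copies.} Hidden layers $3,\dots,n+1$ contain two copies of the hidden layers of $f$, labeled $+$ and $-$. Assign to each neuron of copy $\pm$ its own index $j\ge2$, and add $L_js_j^\pm$ to its pre-activation. Each spike is carried forward unchanged until it is used, and is then dropped. In layer $3$ we also compute the gates
\[
G^\pm=[\pm t+L_1s_1^\pm]_+,
\]
and we carry them to layer $n+1$.

Once the earlier layers are fixed, the rest of each pre-activation is bounded on $\mathcal X$. The neuron divided by $L_j$ thus tends uniformly to its spike as $L_j\to\infty$. Distinct neurons of a layer correspond to distinct spikes. Choosing the $L_j$ layer by layer, we make the neurons of each of these layers pairwise $\zeta$-orthogonal.

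The outputs $f^\pm$ of the two copies are affine functions of layer $n+1$. They are bounded on $\mathcal X$, and $f^\pm=f$ on $\{\pm t\le\beta\}$. Moreover, $G^\pm=0$ on $\{\pm t\le0\}$, and $G^\pm\ge\pm t$ everywhere.

\emph{Step 5: recombination.} Fix $B>\max_{\mathcal X}|f|$, and put
\[
U^\pm=[f^\pm+B-KG^\pm]_+ .
\]
For large $K$, the function $U^\pm$ equals $f+B$ on $\{\pm t\le0\}$, is at most $f+B$ on $\{0<\pm t\le\beta\}$, and vanishes elsewhere. Hence $\max\{U^+,U^-\}=f+B$ on $\mathcal X$.

Let hidden layer $n+2$ be $(U^+,U^-)$, and let hidden layer $n+3$ be $(U^+,[U^--U^+]_+)$. The sum of the last two neurons minus $B$ equals $f$ on $\mathcal X$. As $K\to\infty$, both layers converge boundedly, outside the null set $\{t=0\}$, to
\[
\big((f+B)\mathbf 1_{t<0},\ (f+B)\mathbf 1_{t>0}\big).
\]
These limits are orthogonal and non-null under both measures. So the two neurons of each layer are $\zeta$-orthogonal for large $K$.

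\emph{Step 6: the penalties.} Every layer has at most $d+2N\le d+2nh$ neurons, a bound independent of $\zeta$. The matrix $A$ depends only on the matrix of cosines of the non-null neurons, and it does so continuously wherever that matrix is invertible. As $\zeta\to0$, in layers $1$ and $2$ this matrix tends to the direct sum of the fixed cosine matrix of $\ell$ and an identity. In every later layer it tends to an identity. A sufficiently small $\zeta$ gives (i) and (ii). \hfill$\square$

\end{document}
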